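Claude

*Autonomous unpublished manuscript*

Article

# Model Risk under Convex Portfolio Constraints: Gaussian Returns Are Asymptotically the Best Case in Generic Orientation

**Abstract:** We study the portfolio that minimizes the sample variance of $n$ assets over a known closed convex set not containing zero, given $m$ observations with $n/m\to c\in(0,1)$. Returns are driven by i.i.d. innovation vectors and an independent volatility process. The innovations have finite variance and no mass on hyperplanes; their skewness, tails and cross-sectional dependence are arbitrary. Their orientation relative to the constraints is drawn uniformly, which is no restriction for elliptical laws and cannot be dropped in general. We prove that, asymptotically, no such model has a smaller realized variance or a larger expected in-sample variance than the Gaussian one. Gaussian returns therefore minimize model risk under every such constraint set. The bound on realized variance extends to convex regularization with arbitrary tuning. For unconstrained mean-variance optimization with symmetric i.i.d. innovations we also give a finite-sample bound.

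**Keywords:** portfolio optimization; model risk; convex constraints; non-Gaussian returns; Marchenko–Pastur law

## 1. Introduction

A portfolio that minimizes an estimated variance is riskier than the best portfolio, yet on average it looks safer. The standard illustration is

$$\text{minimize } w'\hat\Sigma w \text{ subject to } \mathbf 1'w=1,$$

where $\hat\Sigma$ is the sample covariance matrix of $m$ observations of $n$ assets. For Gaussian returns and $n/m\to c\in(0,1)$, the realized variance of the solution is about $1/(1-c)$ times the true minimum, and its in-sample variance is about $1-c$ times that minimum, see Pafka and Kondor [2]. Actual returns are not Gaussian, and actual mandates contain inequality constraints. We ask what a Gaussian calculation still says in that situation.

Stefanovits, Schubiger and Wüthrich [1] measure model risk by the expected gap between in-sample and realized utility. Their Corollary 2 treats unconstrained mean-variance optimization. It shows that the gap is smallest for Gaussian returns among normal variance mixtures in which the whole sample shares one mixing variable. They study long-only problems by simulation. El Karoui [3,4] and Kan and Lassance [5] reach similar conclusions for elliptical returns with at most linear equality constraints. These arguments use both the elliptical structure and an explicit formula for the portfolio.

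Outside the elliptical family, the closest result is due to Mourtada [6]. Using leverage scores, he bounds the expected trace of the inverse sample covariance matrix from below, for every distribution, by almost its Gaussian value. This bound does not control the realized variance of a minimum variance portfolio. Yaskov [7] characterizes when the sample spectrum has the Gaussian limit.

For convex programs with Gaussian data, exact limits follow from the method of Gordon [8] and Thrampoulidis *et al.* [9]. Kondor *et al.* [10] solve the long-only case by the replica method. Han and Shen [11] prove universality for regularized regression with independent design entries, and show that it fails for general isotropic rows. For rotationally invariant matrices with a prescribed spectrum, estimators can be analyzed by message passing [12–14]. Tan *et al.* [15] study how convex regularization depends on that spectrum. We know of no result that orders the outcomes of a constrained problem over all laws of the observations.

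This paper makes three contributions. First, in the limit $n/m\to c\in(0,1)$ and in generic orientation, we prove that Gaussian returns are the best case for variance minimization over every known closed convex set that excludes zero. This covers short-sale bans and position, leverage and turnover limits. No moment beyond the second and no bound on the extreme sample eigenvalues is needed.

Secondly, we extend the comparison to convex penalties, such as linear shrinkage, however their intensity is chosen. Finally, for symmetric i.i.d. innovations in generic orientation, we give a finite-sample counterpart of Corollary 2 of [1] with estimated means.

The proof rests on an inequality between the first two moments of the sample resolvent, valid for every law and at every scale. By message passing we construct a portfolio whose realized variance is almost the Gaussian one. It nearly solves the sample problem after a multiple of the true variance has been added to the objective. The resolvent inequality forces this multiple to be positive, and removing such a penalty can only increase the true variance.

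**Organization of the paper.** Section 2 defines the model and the Gaussian benchmark. Section 3 contains the comparison theorem, a necessary condition for equality and the mean-variance bound. Section 4 treats regularization. Section 5 evaluates the long-only benchmark and shows why orientation matters. All theorems are proved in the Appendix.

## 2. General Definitions

Let $m>n$, let $\mu\in\mathbb R^n$, and let $\Sigma$ be positive definite with symmetric root $\Sigma^{1/2}$. The observations are

$$R_i=\mu+\sqrt{W_i}\,\Sigma^{1/2}OZ_i,\qquad i=1,\dots,m. \tag{1}$$

The following three ingredients are independent.

- (i) The $Z_i$ are i.i.d. with mean zero and covariance $I_n$. Every affine hyperplane has probability zero.
- (ii) The $W_i$ are positive with $E[W_i]=1$. They may depend on each other arbitrarily.
- (iii) $O$ is uniformly distributed on the orthogonal group.

The *Gaussian case* is $W_i\equiv1$ and $Z_i\sim\mathcal N(0,I_n)$. We write $\hat\mu$ and $\hat\Sigma$ for the sample mean and the sample covariance matrix with divisor $m-1$. By (i), $\hat\Sigma$ is almost surely positive definite.

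**Remark 1.** The matrices $\Sigma^{1/2}O$ are exactly the square roots of $\Sigma$, so (iii) selects a root at random. This is what we call *generic orientation*. If $Z_i$ is rotation invariant, then $O$ has no effect. In particular, (1) contains the model of [1].

Let $\mathcal A\subset\mathbb R^n$ be a deterministic, nonempty, closed convex set with $0\notin\mathcal A$. Put

$$\sigma^2=\min_{w\in\mathcal A}w'\Sigma w,\quad \hat w=\operatorname*{argmin}_{w\in\mathcal A}w'\hat\Sigma w,\quad V_{\rm out}=\frac{\hat w'\Sigma\hat w}{\sigma^2},\quad V_{\rm in}=\frac{\hat w'\hat\Sigma\hat w}{\sigma^2}.$$

For a utility $U$ with estimate $\hat U$, the loss function of [1] is $L=E[\hat U(\hat w)-U(\hat w)]$. For $U(w)=-w'\Sigma w$, this loss and that of Jorion [18] are

$$L=\sigma^2E[V_{\rm out}-V_{\rm in}],\qquad L^{\rm Jorion}=\sigma^2E[V_{\rm out}-1]. \tag{2}$$

Both may be $+\infty$.

**Example 1.** The following problems have this form.

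- (i) Minimum variance with $\mathbf 1'w=1$ and any further closed convex restrictions, including a return target based on a given forecast.
- (ii) Maximum diversification [19] with known volatilities, where $\mathcal A=\{w\ge0:\sum_iw_i\sqrt{\Sigma_{ii}}=1\}$.
- (iii) Equal contributions to risk [20], where $\mathcal A=\{w>0:\sum_i\log w_i\ge0\}$. Here (2) refers to the portfolio scaled to have geometric mean weight one.

All limits are taken as $n\to\infty$ with $n/m\to c\in(0,1)$. The laws in (1), the parameters and $\mathcal A$ may change arbitrarily with $n$.

The set $K=\sigma^{-1}\Sigma^{1/2}\mathcal A$ has distance one from the origin. Let $\Pi$ be the Euclidean projection onto $K$ and let $g\sim\mathcal N(0,I_n/n)$. For $\tau\ge0$ define

$$r(\tau)^2=E|\Pi(\tau g)|^2,\qquad \omega(\tau)=E[g'\Pi(\tau g)].$$

The equation

$$\tau=\sqrt c\,r(\tau) \tag{3}$$

has a unique solution $\tau_*$ (see Appendix 1.1). We set $r_*=r(\tau_*)$ and $\omega_*=\omega(\tau_*)$. These numbers do not depend on the laws in (1).

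## 3. Analysis of the Loss Function

Our main result is the following (see Appendices 1.1–1.5).

**Theorem 1.** *Under model (1), for every sequence of sets $\mathcal A$ as in Section 2:*

- *(i) $V_{\rm out}\ge r_*^2-o_P(1)$.*
- *(ii) $E[V_{\rm in}]\le(r_*-\sqrt c\,\omega_*)^2+o(1)$.*
- *(iii) In the Gaussian case, $V_{\rm out}-r_*^2$ and $V_{\rm in}-(r_*-\sqrt c\,\omega_*)^2$ tend to zero in $\mathcal L^1$.*

Part (iii) is a limit of the kind known from [9], and shows that the bounds (i) and (ii) are attained. Inserting the theorem into (2) gives the comparison of model risks.

**Corollary 1.** *Let $L^{\rm Gauss}$ be the loss in the Gaussian case with the same $n,m,\Sigma$ and $\mathcal A$. Under model (1),*

$$\liminf\ (L-L^{\rm Gauss})/\sigma^2\ \ge\ 0.$$

*The same comparison holds separately for the two components of $L$, namely $L^{\rm Jorion}$ and the in-sample optimism $\sigma^2E[1-V_{\rm in}]$.*

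Equality for a single nontrivial sequence of constraint sets determines the whole sample spectrum (see Appendix 1.6).

**Theorem 2.** *Assume (1) with $W_i\equiv1$, and $\liminf r_*>1$. If $(L-L^{\rm Gauss})/\sigma^2\to0$, then the eigenvalue distribution of $\Sigma^{-1}\hat\Sigma$ converges weakly, in probability, to the Marchenko–Pastur law with ratio $c$ and mean one.*

We now turn to the utility $\mu'w-\kappa w'\Sigma w$ on $\mathbb R^n$, where $\kappa>0$ and both $\mu$ and $\Sigma$ are replaced by their sample estimates. Let $\theta^2=\mu'\Sigma^{-1}\mu$. Here the bound holds in finite samples (see Appendix 1.7).

**Theorem 3.** *Assume (1) with $W_i\equiv1$, $Z_i\sim-Z_i$ and $3\le n<m$. The unconstrained mean-variance loss satisfies*

$$L\ \ge\ \frac{\alpha_0}{4\kappa}\Big\{\frac nm(1+\beta_0)+(\beta_0-1)\theta^2\Big\}-\frac{\theta^2}{16\kappa n}, \tag{4}$$

*where $\alpha_0=\frac{m-1}{m+1-n}$ and $\beta_0=\frac{(m-1)(m+2)}{(m+2-n)(m+3-n)}$.*

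**Remark 2.** By Corollary 1 of [1], for $m>n+4$ the Gaussian loss is the first term of (4) with $\alpha_0$ and $\beta_0$ replaced by $\frac{m-1}{m-n-2}$ and $\frac{(m-1)(m-2)}{(m-n-1)(m-n-4)}$. The ratio of the bound to the Gaussian loss therefore tends to one, uniformly in $\theta$.

## 4. Adjusting for Model Risk

Many remedies for estimation error add a penalty to the sample variance. For a deterministic convex function $\varphi:\mathbb R^n\to\mathbb R$, which may depend on $n$, let

$$\hat w_t=\operatorname*{argmin}_{w\in\mathcal A}\big(w'\hat\Sigma w+t\varphi(w)\big),\qquad t\ge0.$$

The choice $\varphi(w)=|w|^2$ is linear shrinkage [21]. It multiplies each sample eigenvalue $\hat\lambda_k$ by $1+t/\hat\lambda_k$. Other choices give norm penalties [22] and transaction costs.

Write $\mathcal V(\mathcal A)=\sigma^2r_*^2$ for the Gaussian benchmark of the realized variance. Define

$$\mathcal A_b=\{w\in\mathcal A:\varphi(w)\le b\},\qquad \mathcal V_\varphi=\inf\{\mathcal V(\mathcal A_b):\mathcal A_b\neq\emptyset\}.$$

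Then we have the following result (see Appendix 1.8).

**Theorem 4.** *Under model (1),*

$$\inf_{t\ge0}\ \hat w_t'\Sigma\hat w_t/\sigma^2\ \ge\ \mathcal V_\varphi/\sigma^2-o_P(1).$$

*In the Gaussian case the left side equals $\mathcal V_\varphi/\sigma^2+o_P(1)$.*

**Remark 3.** The infimum is taken after the data have been seen. The bound thus covers cross-validation, and even an intensity chosen with knowledge of $\Sigma$. We make no claim about nonlinear eigenvalue adjustments or about estimators that reweight the observations.

## 5. Case Studies

### 5.1. Long-Only Portfolios

Let $\Sigma=I_n$ and $\mathcal A=\{w\ge0:\mathbf 1'w=1\}$. The projection onto a simplex shifts all coordinates equally and takes positive parts. Let $\xi$ be standard normal. By the law of large numbers, Equation (3) reduces in the limit to $E(\xi+a)_+^2=1/c$ for a shift $a$, and

$$r_*^2\to\frac1{c\,(E(\xi+a)_+)^2},\qquad \frac{\omega_*}{\tau_*}\to P[\xi>-a].$$

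For $c=1/2$ we find $a\approx1.034$. In every model (1), the realized variance is then asymptotically at least about $1.62$ times the optimum. The expected in-sample variance is at most about $0.535$ times the optimum. With the budget constraint alone, the factors are $2$ and $1/2$.

### 5.2. Innovations Aligned with the Constraint

Theorem 1(i) can fail for a particular orientation. Fix $O=\Sigma=I_n$, $W_i\equiv1$, $c<1/2$ and $\mathcal A=\{w:w_1=1\}$. Then $r_*^2\to1/(1-c)$.

Let $Z=(s_1\xi_1,s_2\xi_2,\dots,s_2\xi_n)'$ with independent standard normal $\xi_j$. Independently of these, $(s_1^2,s_2^2)$ equals $(\eta,2-\eta)$ or $(2-\eta,\eta)$ with probability $1/2$ each, where $0<\eta<1$. Then $V_{\rm out}=1+|\hat b|^2$, where $\hat b$ is the sample regression coefficient of the first coordinate on the remaining ones, $Y$.

Given the regimes and the $Y_i$, the mean of $|\hat b|^2$ is at most $\lambda^{-2}\sum_is_{1i}^2|Y_i-\bar Y|^2$. Here $\lambda$ is the least eigenvalue of the centered scatter matrix of the $Y_i$. The sum is at most $(4\eta+o_P(1))mn$. The observations with $s_2^2=2-\eta$ alone give $\lambda/m\ge(\sqrt{1/2}-\sqrt c)^2-o_P(1)$. For small $\eta$, therefore, $V_{\rm out}$ is close to one with probability close to one.

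## Appendix

## 1. Proofs

We abbreviate "with probability tending to one" by w.h.p. The standard Gaussian facts (G1)–(G3) are stated in Appendix 2.

Let $C$ be the sample covariance matrix of the vectors $\sqrt{W_i}Z_i$. Then $\hat v=\sigma^{-1}\Sigma^{1/2}\hat w$ minimizes $v'OCO'v$ over $K$, and

$$V_{\rm out}=|\hat v|^2,\qquad V_{\rm in}=\hat v'OCO'\hat v.$$

### 1.1. Properties of the Projection

For $v\in K$ and all $y,\tilde y\in\mathbb R^n$,

$$(y-\Pi(y))'(v-\Pi(y))\le0,\qquad |\Pi(y)-\Pi(\tilde y)|^2\le(\Pi(y)-\Pi(\tilde y))'(y-\tilde y). \tag{A1}$$

Hence $r$ and $\omega$ are 1-Lipschitz and $\omega$ is nondecreasing. Also $r\ge r(0)=1$ and $\omega(0)=0$. For $\tau>0$ put $\delta=\omega/\tau\in[0,1]$. Taking $\tilde y=0$ in (A1) gives $r\le1+\tau\sqrt\delta$.

The function $\tau-\sqrt c\,r(\tau)$ is negative at zero and has slope at least $1-\sqrt c$. So $\tau_*$ exists and is unique, and $r_*\le1/(1-\sqrt c)$.

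For $\tau\le\tilde\tau$, with corresponding values $r,\omega$ and $\tilde r,\tilde\omega$, we have

$$(\tilde\omega-\omega)^2\ \le\ \tilde r^2-r^2\ \le\ 2\tilde\tau(\tilde\omega-\omega). \tag{A2}$$

Indeed, let $P=\Pi(\tau g)$ and $\tilde P=\Pi(\tilde\tau g)$. By (A1), $E[P'(\tilde P-P)]\ge\tau(\tilde\omega-\omega)\ge0$. Thus $E|\tilde P-P|^2\le\tilde r^2-r^2$, which gives the first inequality. The second follows from $|\tilde\tau g-\tilde P|\le|\tilde\tau g-P|$.

### 1.2. Two Inequalities for the Sample Spectrum

For $\ell>0$ define

$$u=\frac\ell n\operatorname{tr}(C+\ell I)^{-1},\quad q=\frac{\ell^2}n\operatorname{tr}(C+\ell I)^{-2},\quad d=1-u,\quad \Lambda=\frac{\ell d}{u(1-cd)}.$$

Note that $u^2\le q\le u$.

**Proposition 5.** *Fix the $W_i$, with average one. There is a sequence $\eta_n\to0$ such that w.h.p., for all $\ell>0$,*

$$u^2\le q(1-cd^2)+\eta_n, \tag{A3}$$

$$\ell(d-\eta_n)\le u(1-cd)+\eta_n. \tag{A4}$$

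*This is uniform in the $W_i$. It remains true conditionally on any single $Z_i$, uniformly in its value.*

*Proof. Step 1: two new observations.* Let $x_1,x_2,\dots$ be i.i.d. with $E[x_ix_i']=I$. For $\lambda>0$ let $B_N=(\sum_{i\le N}x_ix_i'+\lambda I)^{-1}$. This step also applies to $\lambda=0$ if the inverses exist almost surely.

Write $B=B_m$, $x=x_{m+1}$, $\tilde x=x_{m+2}$, $a=(1+x'Bx)^{-1}$ and $\tilde a=(1+\tilde x'B\tilde x)^{-1}$. The Woodbury formula gives

$$B_{m+1}x=aBx,\qquad x'B_{m+2}\tilde x=\frac{a\tilde a\,x'B\tilde x}{1-a\tilde a(x'B\tilde x)^2}.$$

The denominator lies in $(0,1]$. With $D=E[a^2xx'\mid B]$, it follows that

$$E[x'B_{m+1}^2x\mid B]=\operatorname{tr}(B^2D),\qquad E[(x'B_{m+2}\tilde x)^2\mid B]\ge\operatorname{tr}(BDBD).$$

Apply the Cauchy–Schwarz inequality to the random matrices $B$ and $B^{1/2}DB^{1/2}$. With $H=(x_i'B_{m+2}x_j)_{i,j\le m+2}$, this yields

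$$\big(E[x'B_{m+1}^2x]\big)^2\le E[\operatorname{tr}B^2]\,E[H_{12}^2]\le E[\operatorname{tr}B^2]\,\frac{E\operatorname{tr}H^2-(E\operatorname{tr}H)^2/(m+2)}{(m+1)(m+2)}. \tag{A5}$$

The last step uses exchangeability and $\sum_iH_{ii}^2\ge(\operatorname{tr}H)^2/(m+2)$. As in Mourtada [6], Jensen's inequality also gives

$$E[x'B_{m+1}x]=E\Big[\frac{x'Bx}{1+x'Bx}\Big]\le\frac{E\operatorname{tr}B}{1+E\operatorname{tr}B}. \tag{A6}$$

*Step 2: normalization.* Take $\lambda=(m-1)\ell$, and set $U_N=\lambda\operatorname{tr}B_N$ and $Q_N=\lambda^2\operatorname{tr}B_N^2$. By interlacing, a rank-one perturbation changes each of them by at most one. Moreover,

$$\operatorname{tr}H=n-U_{m+2},\quad \operatorname{tr}H^2=n-2U_{m+2}+Q_{m+2},\quad \lambda\sum_{i\le m+1}x_i'B_{m+1}^2x_i=U_{m+1}-Q_{m+1}.$$

Put $\bar u=E[U_m]/n$, $\bar q=E[Q_m]/n$ and $\bar d=1-\bar u$. Uniformly in $\ell$ and in the law, (A5) and (A6) become

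$$(\bar u-\bar q)^2\le\bar q\,(1-2\bar u+\bar q-c\bar d^{\,2})+o(1),\qquad (\bar d-o(1))(\ell+c\bar u)\le\bar u+o(1).$$

These are (A3) and (A4) for $\bar u$ and $\bar q$.

*Step 3: volatilities.* Draw $W_1^*,\dots,W_m^*$ independently from the empirical law of the $W_i$. Steps 1 and 2 apply to $x_i=\sqrt{W_i^*}Z_i$. Let $k/m$ be the Kolmogorov distance between the two empirical laws. Then $E[k]=O(\sqrt m)$ by the Dvoretzky–Kiefer–Wolfowitz inequality, and the order statistics satisfy

$$W^*_{(i+k)}\ge W_{(i)},\qquad W_{(i+k)}\ge W^*_{(i)}\qquad(i\le m-k).$$

Given the weights, the means of $U_m$ and $Q_m$ are symmetric functions of them. They decrease in each weight and change by at most one when a single weight is altered. Replacing $W^*$ by $W$ therefore changes them by at most $k$.

*Step 4: concentration.* Centering the sample is a rank-one perturbation, and replacing one $Z_i$ changes $u$ and $q$ by $O(1/n)$. By the bounded differences inequality, $u-\bar u$ and $q-\bar q$ tend to zero in probability, at a rate independent of $\ell$. All four functions are continuous and monotone in $\ell$, with values in $[0,1]$. A grid of bounded size therefore makes the convergence uniform in $\ell$. The same $O(1/n)$ bound proves the conditional statement. $\square$

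### 1.3. An Approximate Fixed Point

The next proof uses the iteration of [12,13], the conditioning argument of Bolthausen [16], and a small added noise as in Berthier *et al.* [17].

**Proposition 6.** *Let $\tau\le\tau_*$ be bounded away from zero. Put $p(y)=\Pi(y)-\delta y$ and $s^2=r^2-\omega^2$. Let $T$ be deterministic and symmetric with bounded operator norm, $\operatorname{tr}T=0$ and $n^{-1}\operatorname{tr}T^2=\tau^2/s^2$. For every $\eta>0$ there is, on an extended probability space, a vector $y\sim\mathcal N(0,\tau^2I/n)$ such that $|OTO'p(y)-y|\le\eta$ w.h.p.*

*Proof.* Since $\omega\le\tau\le\sqrt c\,r$, we have $s^2\ge1-c$. Set $(p_k,O_k,t_k)=(p,O',\tau)$ for odd $k$ and $(p_k,O_k,t_k)=(T,O,s)$ for even $k$. In both cases $z=t_kg$ satisfies

$$E[z'p_k(z)]=0,\qquad E|p_k(z)|^2=t_{k+1}^2. \tag{A7}$$

Let $\xi_0,\xi_1,\dots$ be independent copies of $g$, independent of $O$, and fix $\chi\in(0,1)$. Define

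$$z_1=\tau\xi_0,\qquad f_k=\sqrt{1-\chi^2}\,p_k(z_k)+\chi t_{k+1}\xi_k,\qquad z_{k+1}=O_kf_k.$$

We claim that $|z_k-\bar z_k|=o_P(1)$ for each fixed $k$, where the $\bar z_k$ have the following properties.

- $\bar z_1=z_1$. For $k\ge2$, $\bar z_k$ is a combination, with bounded deterministic coefficients, of those among $g_2,\dots,g_k$ whose index has the parity of $k$. The $g_j$ are independent copies of $g$, independent of the $\xi_j$.
- If $\bar f_j$ is formed from $\bar z_j$ as $f_j$ is from $z_j$, then $E[\bar z_{i+1}'\bar z_{j+1}]=E[\bar f_i'\bar f_j]$ for $i,j$ of equal parity. In particular, $E|\bar z_j|^2=t_j^2$.

Suppose that $\bar z_1,\dots,\bar z_k$ have been constructed, and let $i,j$ range over indices with the parity of $k$. Given the $\xi$'s and the past, $O_k$ is uniform subject to

$$O_kf_j=z_{j+1}\quad(j<k),\qquad O_kz_j=f_{j-1}\quad(2\le j\le k).$$

By (G1), the inner products among the $f_i$ and $z_j$ differ by $o_P(1)$ from the expected inner products of their barred versions. We have $E[\bar f_i'\bar z_j]=0$ by (A7), because $\bar z_j$ is a multiple of $\bar z_i$ plus an independent centered vector. The expected Gram matrix of the $\bar f$'s of one parity is at least $\chi^2\min(s,\tau)^2I$. That of the $\bar z_j$ with $j\ge2$ is also such a matrix.

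Let $\sum_{j<k}a_j\bar f_j$ be the $\mathcal L^2$ projection of $\bar f_k$ on the earlier $\bar f_j$, and let $b$ be the $\mathcal L^2$ norm of the residual. The projection of $f_k$ on the subspace where $O_k$ is known is then $\sum_{j<k}a_jf_j+o_P(1)$, and the remainder has length $b+o_P(1)$. The image of this remainder has a uniform direction in a subspace of codimension less than $k$. Using auxiliary randomness, it can be written as $bg_{k+1}+o_P(1)$, with $g_{k+1}$ independent of the past. Setting $\bar z_{k+1}=\sum_{j<k}a_j\bar z_{j+1}+bg_{k+1}$ completes the induction.

Now let $k$ be odd, $y=\bar z_k$, $\tilde y=\bar z_{k+2}$ and $\Delta_k=E|y-\tilde y|^2$. Gaussian regression gives $E[(\Pi(y)-\Pi(\tilde y))'(y-\tilde y)]=\delta\Delta_k$. By (A1),

$$E|p(y)-p(\tilde y)|^2\le\delta(1-\delta)\Delta_k.$$

The map $T$ multiplies the corresponding mean squared distance by $\tau^2/s^2$, and

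$$\delta(1-\delta)\frac{\tau^2}{s^2}\le\frac{c\,\delta(1-\delta)}{1-c\delta^2}\le c.$$

Hence $\Delta_{k+2}\le c\Delta_k+4\chi^2\tau^2$. Also $|z_{k+2}-OTO'p(z_k)|=O(\chi)$ w.h.p., with a constant independent of $k$. Choose $\chi$ small, then $k$ large, and take $y=\bar z_k$. $\square$

### 1.4. Comparison for a Given Spectrum

Fix $\varepsilon\in(0,1-c)$ and suppose that $r_*\ge1+2\varepsilon$ for all $n$. Choose $\tau<\tau_*$ with $r(\tau)=r_*-\varepsilon$. In this subsection $r,\omega,\delta$ and $s$ are evaluated at $\tau$. The larger set $K^+$ below is needed only for Theorem 4.

**Proposition 7.** *Let $C$ be deterministic positive definite matrices satisfying (A3) and (A4). There are constants $\zeta<1$ and $M$, depending only on $\varepsilon$ and $c$, and for large $n$ a number $\ell>0$ with*

$$\omega^2/r^2\le d(\ell)\le\zeta\delta,\qquad \Lambda(\ell)\le1+o(1), \tag{A8}$$

*such that the following holds. Fix $\eta\in(0,1)$, and let $K^+\supset K$ be closed and convex with*

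$$E[\operatorname{dist}(\tau g,K)^2-\operatorname{dist}(\tau g,K^+)^2]\le\eta^2/2.$$

*Then w.h.p., for all closed convex $\tilde K$ with $K\subset\tilde K\subset K^+$, the minimizer $\hat v$ of $v'OCO'v$ over $\tilde K$ satisfies*

$$|\hat v|\ge r-M\eta,\qquad \hat v'OCO'\hat v\le\Lambda(\ell)\,(r-\sqrt c\,\omega)^2+M\eta.$$

*Proof.* All implied constants depend only on $\varepsilon$ and $c$.

*Step 1: choice of $\ell$.* Since $\tau\sqrt\delta\ge r-1\ge\varepsilon$, both $\tau$ and $\delta$ are bounded away from zero. Since $r$ is 1-Lipschitz,

$$\tau\le\tau_*-\varepsilon=\sqrt c\,r-(1-\sqrt c)\varepsilon.$$

Thus $\tau\le\zeta^2\sqrt c\,r$ for a constant $\zeta\in(0,1)$. Choose $\ell_0$ with $d(\ell_0)=\zeta\delta$. At $\ell_0$ we have $q\ge(1-\zeta)^2$, so for large $n$ inequality (A3) gives

$$1-u^2/q\ \ge\ c\zeta^2\delta^2-o(1)\ >\ c\zeta^4\delta^2\ \ge\ \omega^2/r^2.$$

The left side tends to zero as $\ell\to\infty$. Hence there is $\ell\ge\ell_0$ with $u^2/q=s^2/r^2$. At this $\ell$ we have $d\le\zeta\delta$, and $q\le u$ gives $d\ge\omega^2/r^2$. Both $u$ and $d$ are bounded away from zero, so (A4) gives $\Lambda\le1+o(1)$.

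*Step 2: a comparison point.* Put $G=(u/\ell)OCO'$ and $F=(G+uI)^{-1}$. Then

$$n^{-1}\operatorname{tr}F=1,\qquad n^{-1}\operatorname{tr}F^2=r^2/s^2,\qquad \|F\|\le1/u.$$

Proposition 6 therefore applies with $OTO'=(F-I)/\delta$. Take the resulting $y$ and set $x=Fp(y)$. Then $|x-\Pi(y)|\le\eta$ w.h.p.

Let $v$ be the projection of $y$ onto $\tilde K$. By (A1) for $\tilde K$ and by (G1), w.h.p. and for all $\tilde K$,

$$|v-\Pi(y)|^2\le\operatorname{dist}(y,K)^2-\operatorname{dist}(y,K^+)^2\le\eta^2.$$

Since $Gx=p(y)-ux$, we obtain w.h.p.

$$|x-v|\le2\eta,\quad |v|=r+O(\eta),\quad Gx=dv-\delta y+O(\eta),\quad x'Gx=dr^2-\omega^2+O(\eta). \tag{A9}$$

*Step 3: large eigenvalues.* The norm of $G$ need not be bounded. We show that nevertheless, w.h.p. and for all $\tilde K$,

$$|G\hat v|=O\big((\hat v'G\hat v)^{1/2}\big). \tag{A10}$$

Put $\gamma=\varepsilon(1-c)/10$. By (A2) and $\omega/r\le\sqrt c$,

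$$\omega_*-r_*\frac\omega r=(\omega_*-\omega)-\varepsilon\frac\omega r\ \ge\ \frac{\varepsilon(1-\varepsilon/2)}{\sqrt c}-\varepsilon\sqrt c\ \ge\ 5\gamma.$$

Let $\mathcal S$ be the span of the eigenvectors of $G$ with eigenvalue above $M_0>1$, and let $k=\dim\mathcal S$. On $\mathcal S$ we have $F\le1/M_0$. The Cauchy–Schwarz inequality on $\mathcal S^\perp$ gives

$$(1-1/M_0)^2\le(1-k/n)\,r^2/s^2,\qquad\text{so}\qquad k/n\le\omega^2/r^2+2/M_0.$$

Fix $M_0$ so large that $(r_*+\gamma)\sqrt{k/n}\le r_*\omega/r+2\gamma$.

Let $K_0=\{h\in K:|h|\le r_*+\gamma\}$. This set contains $\Pi(\tau_*g)$ w.h.p., so $\max_{h\in K_0}g'h\ge\omega_*-o_P(1)$. If $k\ge1$, let $\Gamma$ be a $k\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. By (G3), w.h.p.

$$\min_{|a|=1}\max_{h\in K_0}a'\Gamma h\ \ge\ \omega_*-(r_*+\gamma)\sqrt{k/n}-\gamma\ \ge\ 2\gamma.$$

Also $\|\Gamma\|\le3$ w.h.p., and the row space of $\Gamma$ has the same law as $\mathcal S$. So w.h.p. every $z\in\mathcal S$ admits an $h\in K_0$ with $z'h\le-\gamma|z|/2$. This is trivial if $k=0$.

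Write $G\hat v=z+z_\perp$ with $z\in\mathcal S$ and $z_\perp\perp\mathcal S$. Optimality of $\hat v$ gives $h'G\hat v\ge\hat v'G\hat v\ge0$ for all $h\in K_0$. Hence $\gamma|z|/2\le(r_*+\gamma)|z_\perp|$. Since $|z_\perp|^2\le M_0\,\hat v'G\hat v$, this proves (A10).

*Step 4: in-sample variance.* Optimality of $\hat v$, tested at $v\in\tilde K$, gives

$$\hat v'G(x-\hat v)\ge-2\eta|G\hat v|. \tag{A11}$$

By (A10) and the Cauchy–Schwarz inequality, $(\hat v'G\hat v)^{1/2}\le(x'Gx)^{1/2}+O(\eta)$. In particular $|G\hat v|=O(1)$. Use (A9) and multiply by the bounded number $\ell/u=\Lambda(1-cd)/d$. This gives

$$\hat v'OCO'\hat v\le\Lambda\,(1-cd)(r^2-\omega^2/d)+O(\eta)\le\Lambda\,(r-\sqrt c\,\omega)^2+O(\eta),$$

because $cdr^2+\omega^2/d\ge2\sqrt c\,r\omega$.

*Step 5: realized variance.* We may assume that $|\hat v|\le r$ and, after enlarging $M$, that $\eta$ is small. As $G$ is positive definite, (A11) implies $(Gx)'(x-\hat v)\ge-O(\eta)$. By (A9) this reads

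$$\delta\,(v-y)'(v-\hat v)-(\delta-d)\,v'(v-\hat v)\ge-O(\eta).$$

The first term is nonpositive by (A1) for $\tilde K$. By (A8), $\delta-d\ge(1-\zeta)\delta$ is bounded away from zero. Hence $|v|^2-|v||\hat v|\le O(\eta)$, and $|\hat v|\ge r-O(\eta)$. $\square$

### 1.5. Proof of Theorem 1

*Parts (i) and (ii).* Condition on the $W_i$ and divide them by their average $\bar W$. This leaves $\hat v$ unchanged and divides $V_{\rm in}$ by $\bar W$. All bounds below are uniform in the $W_i$, and $E[\bar W]=1$. We may therefore assume that $\bar W=1$, so that $E[C]=I$.

Let $v_0=\Pi(0)$ and $Y=v_0'OCO'v_0$. Then $V_{\rm in}\le Y$ and $E[Y]=1$. Fix $\varepsilon\in(0,1-c)$.

For those $n$ with $r_*<1+2\varepsilon$, we have $|\hat v|\ge1>r_*-2\varepsilon$ and $E[V_{\rm in}]\le1$. Inequality (A2) gives $r_*-\sqrt c\,\omega_*\ge1-O(\sqrt\varepsilon)$. Both claims thus hold up to $O(\sqrt\varepsilon)$.

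For the other $n$, let $\mathcal E$ be the event in Proposition 5. On $\mathcal E$, apply Proposition 7 conditionally on $C$, with $K^+=K$ and $\eta$ arbitrarily small. Its conclusion is uniform in $C$, since it holds for every sequence. Using (A2), we obtain

$$|\hat v|\ge r_*-\varepsilon-o_P(1),\qquad V_{\rm in}\le\big(r_*-\sqrt c\,\omega_*+\sqrt{2r_*\varepsilon}\big)^2+o_P(1).$$

It remains to take expectations in the second bound. Let $\mathcal B$ be the event that its deterministic part is exceeded by more than $\varepsilon$. Since $O'v_0$ is uniform on the unit sphere, $E[Y^2\mid C]\le3(\operatorname{tr}C/n)^2$. Therefore

$$E[V_{\rm in}1_{\mathcal B}]\le E\big[(\operatorname{tr}C/n)\,(o(1)+1_{\mathcal E^c})\big].$$

The right side tends to zero, because $\operatorname{tr}C\le\sum_iW_i|Z_i|^2/(m-1)$ and $P[\mathcal E^c\mid Z_i]\to0$ uniformly. Letting $\varepsilon\downarrow0$ proves (i) and (ii).

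*Part (iii).* Now $OCO'$ has the law of $\Gamma'\Gamma$, where $\Gamma$ is $(m-1)\times n$ with independent $\mathcal N(0,1/(m-1))$ entries. Comparison with $v_0$ shows that $|\hat v|^2$ is at most the condition number of $\Gamma'\Gamma$. By (G2), this number is bounded by a constant outside an event of exponentially small probability. It is also at most $\operatorname{tr}(\Gamma'\Gamma)\operatorname{tr}(\Gamma'\Gamma)^{-1}$, whose second moment grows only polynomially. So $V_{\rm out}$ is uniformly integrable, and we may restrict $K$ to a fixed ball.

By (G3), a lower bound for $|v|-\sqrt c\,g'v$ that holds w.h.p. on a compact subset of this ball transfers to $|\Gamma v|$, up to $o_P(1)$. For bounded $\tau\ge\tau_*$, (A1) and (G1) give, uniformly for $v\in K$ in the ball,

$$|v|-\sqrt c\,g'v\ \ge\ r-\sqrt c\,\omega+\Big(1-\frac{\sqrt c\,r}{\tau}\Big)(|v|-r)-o_P(1). \tag{A12}$$

Taking $\tau=\tau_*$ yields $V_{\rm in}\ge(r_*-\sqrt c\,\omega_*)^2-o_P(1)$. Together with (ii), this proves the claim for $V_{\rm in}$.

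Next take $\tau=\tau_*+\varepsilon$. Then $r\le r_*+\varepsilon$ and $1-\sqrt c\,r/\tau\ge\varepsilon(1-\sqrt c)/\tau$. Inequality (A1) at $\tau_*g$, tested at $\Pi(\tau g)$, gives $\tau_*(\omega-\omega_*)\le r_*(r-r_*)$. That is, $r-\sqrt c\,\omega\ge r_*-\sqrt c\,\omega_*$. For $|v|\ge r_*+2\varepsilon$, the right side of (A12) thus exceeds $r_*-\sqrt c\,\omega_*$ by a fixed amount. Hence $|\hat v|<r_*+2\varepsilon$ w.h.p. With (i) and uniform integrability, this proves (iii). $\square$

### 1.6. Proof of Theorem 2

By Theorem 1, the hypothesis implies

$$E[V_{\rm in}]-(r_*-\sqrt c\,\omega_*)^2\to0. \tag{A13}$$

The matrices $\Sigma^{-1}\hat\Sigma$ and $C$ have the same eigenvalues. Their expected eigenvalue distributions have mean one and are therefore tight. Pass to a subsequence with limit $\nu$. By Step 4 of Proposition 5, $u$ and $q$ converge in probability to the corresponding functions of $\nu$, locally uniformly in $\ell>0$. It suffices to identify $\nu$.

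For $\nu$, inequalities (A3) and (A4) hold with $\eta_n=0$. Thus $\Lambda_\nu\le1$. If $\nu$ is the point mass at zero, then $\Lambda_\nu\equiv0$. Otherwise $\ell\,\partial_\ell u=u-q$ and (A3) give

$$\ell\,\partial_\ell\log\Lambda_\nu=1-\frac{(u-q)(1-cd^2)}{ud(1-cd)}\ge0.$$

So $\Lambda_\nu$ is nondecreasing. If it equals one somewhere, it equals one on a half-line. There the Stieltjes transform $S=u/\ell$ solves $c\ell S^2+(1-c+\ell)S=1$, which identifies the Marchenko–Pastur law.

Suppose instead that $\Lambda_\nu<1$ everywhere. We have $\omega_*\ge(r_*-1)^2/\tau_*$. By (A2) and (A8), the $\ell$ of Proposition 7 therefore satisfies $d(\ell)\ge d_0>0$, with $d_0$ independent of small $\varepsilon$. By (A4), $\ell\le\ell_1=2/d_0$ for large $n$.

For small $\ell$ we use $\Lambda(\ell)\le\ell/((1-\zeta)(1-c))$, and otherwise locally uniform convergence. This gives $\Lambda(\ell)\le\Lambda_\nu(\ell_1)+o_P(1)$, also conditionally on any single $Z_i$. The argument of Appendix 1.5 now yields

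$$E[V_{\rm in}]\le\Lambda_\nu(\ell_1)(r_*-\sqrt c\,\omega_*)^2+o(1).$$

Since $r_*-\sqrt c\,\omega_*\ge1-c$, this contradicts (A13). $\square$

### 1.7. Proof of Theorem 3

Here $\hat w=\hat\Sigma^{-1}\hat\mu/(2\kappa)$. The integrand of $4\kappa L$ is at least $-\theta^2$, so we may average over $O$ first. This gives

$$4\kappa L=E[\bar Z'C^{-1}\bar Z+\bar Z'C^{-2}\bar Z]+\frac{\theta^2}nE\operatorname{tr}(C^{-2}-C^{-1}). \tag{A14}$$

Use Step 1 of Proposition 5 with $x_i=Z_i$ and $\lambda=0$. Put $t_1=E\operatorname{tr}B_m$, $t_1^+=E\operatorname{tr}B_{m+1}$, $t_2=E\operatorname{tr}B_m^2$ and $k=m+2-n$. Inequality (A6) gives Mourtada's bounds $t_1\ge n/(k-1)$ and $t_1^+\ge n/k$.

*The second term.* The trace has infinite mean if $t_2=\infty$, so let $t_2<\infty$. Since $H$ is a projection of rank $n$, (A5) gives $(t_1^+)^2\le t_2\,nk(m+1)/(m+2)^2$. Hence $t_1^+\le t_2k^2(m+1)/(m+2)^2$. By the Cauchy–Schwarz inequality,

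$$t_1-t_1^+=E[a\,x'B^2x]\le\Big(\frac{t_2t_1^+}{m+1}\Big)^{1/2}\le\frac{t_2k}{m+2}.$$

Adding the two bounds gives $(m-1)t_2\ge\beta_0t_1$. Note that $\beta_0\ge1$ for $n\ge3$.

The eigenvalues of $C^{-1}$ interlace those of $(m-1)B_m$ from above. The function $z^2-z$ decreases by $1/4$ in total on $[0,\infty)$. Therefore

$$E\operatorname{tr}(C^{-2}-C^{-1})\ge(m-1)^2t_2-(m-1)t_1-\tfrac14\ge n\alpha_0(\beta_0-1)-\tfrac14.$$

*The first term.* Let $X$ have rows $Z_i'$. Put $Q=I-XBX'$, $A=XB^2X'$, $b=BX'\mathbf 1$ and $\rho=\mathbf 1'Q\mathbf 1/m$. The Sherman–Morrison formula gives

$$\bar Z'C^{-1}\bar Z=\frac{m-1}m\,\frac{1-\rho}\rho,\qquad C^{-1}\bar Z=\frac{m-1}m\,\frac b\rho.$$

By symmetry, $\mathbf 1$ may be replaced by independent random signs. Averaging over these signs, and using $AQ=0$, gives $E[\rho]=(m-n)/m$, $E|b|^2=\operatorname{tr}B$ and

$$E[|b|^2\rho]=\frac{\operatorname{tr}A\operatorname{tr}Q-2\sum_iA_{ii}Q_{ii}}m\le\frac{m-n}m\operatorname{tr}B.$$

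Apply Jensen's inequality to $1/\rho$, and to $1/\rho^2$ under the law weighted by $|b|^2$. The first term of (A14) is then at least

$$\frac{(m-1)n}{m(m-n)}+\frac{(m-1)^2t_1}{(m-n)^2}\ \ge\ \alpha_0\frac nm(1+\beta_0).$$

Combining the two bounds proves (4). $\square$

### 1.8. Proof of Theorem 4

The portfolio $\hat w_t$ minimizes the sample variance over $\mathcal A_b$ for $b=\varphi(\hat w_t)$. It suffices to bound these minimizers simultaneously in $b$.

Let $K_b=\sigma^{-1}\Sigma^{1/2}\mathcal A_b$ and $R=1/(1-\sqrt c)$. Some $\mathcal A_b$ contains the true optimum, so $\mathcal V_\varphi\le R^2\sigma^2$. Only the values of $b$ with $\operatorname{dist}(0,K_b)\le R$ therefore matter. They form an interval $[b_0,\infty)$.

On this interval consider

$$D_b(\tau)=E\operatorname{dist}(\tau g,K_b)^2,\qquad 0\le\tau\le R^2.$$

These functions are uniformly bounded and uniformly Lipschitz in $\tau$. They are nonincreasing and right-continuous in $b$. Using a finite grid of values of $\tau$, split $[b_0,\infty)$ into intervals $[b_j,b_{j+1})$ on which $D_b$ varies by at most $\eta^2/2$, uniformly in $\tau$. The number of intervals is bounded in terms of $\eta$ and $c$.

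For each interval take $K=K_{b_j}$, and let $K^+$ be the closure of the union of the $K_b$ over the interval. Rescale both by $\operatorname{dist}(0,K)\in[1,R]$. If the rescaled $K$ has $r_*\ge1+2\varepsilon$, apply Proposition 7. Otherwise use $|\hat v|\ge\operatorname{dist}(0,K_b)\ge\operatorname{dist}(0,K_{b_j})-\eta$. By a union bound, w.h.p. all minimizers satisfy

$$|\hat v|\ge\sqrt{\mathcal V_\varphi}/\sigma-R\,(2\varepsilon+M\eta+\eta).$$

Let $\eta\downarrow0$ and then $\varepsilon\downarrow0$.

In the Gaussian case choose $b$ with $\mathcal V(\mathcal A_b)\le\mathcal V_\varphi+o(\sigma^2)$. The path $t\mapsto\hat w_t$ is continuous. If $\varphi(\hat w_0)\le b$, the sample minimizer over $\mathcal A_b$ is $\hat w_0$. If $\varphi(\hat w_t)=b$ for some $t$, it is $\hat w_t$. Otherwise it is the limit of $\hat w_t$ as $t\to\infty$. Theorem 1(iii), applied to $\mathcal A_b$, gives the reverse inequality. $\square$

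## 2. Gaussian Vectors and Matrices

**(G1)** Let $F_1,F_2$ be uniformly Lipschitz functions of a fixed number of independent copies of $g$, with bounded $\mathcal L^2$ norms. Then $\operatorname{Var}(F_1'F_2)=O(1/n)$, by the Gaussian Poincaré inequality.

In the next two statements, $\Gamma\in\mathbb R^{k\times n}$, $h\in\mathbb R^k$ and $\tilde h\in\mathbb R^n$ have independent standard normal entries.

**(G2)** For $k\ge n$ and $t>0$, all singular values of $\Gamma$ lie within $\sqrt n+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$. See [23], Theorem II.13.

**(G3)** For compact sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^k$ and all $t\in\mathbb R$,

$$P\Big[\min_{x\in\mathcal X}\max_{y\in\mathcal Y}y'\Gamma x<t\Big]\le2P\Big[\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\big(|x|\,h'y+|y|\,\tilde h'x\big)\le t\Big].$$

This is Gordon's inequality [8] in the form of [9], Theorem II.1(i).
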